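# How Private Can Exact Median Consensus Be? Tight Bounds Beyond the Ideal World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median and quantile consensus are basic tools for robust distributed aggregation. Yu, Gundersen, Heusdens and Li showed that, under passive corruption and global eavesdropping, an exact protocol must reveal the median and the side of it on which each node lies. Whether this ideal-world bound can be met without advance knowledge of the sides has remained open. This paper determines how far the best protocol is from the bound.

For $n$ i.i.d. continuous inputs, we prove that every protocol computing the $k$-th smallest value leaks at least $c\sqrt{\min\{k-1,n-k\}}$ additional nats in total, where $c>0$ is universal. We then give an exact algorithm that leaks at most $(4\pi+o(1))\sqrt n$ additional nats. For the median and every fixed quantile, the optimal excess is therefore $\Theta(\sqrt n)$, or $\Theta(n^{-1/2})$ per node. If all randomness is visible to the eavesdropper, as in the existing algorithms, the optimum is larger, and we determine its leading constant. For the median it is $(1+o(1))\sqrt n\ln n/(3\sqrt{2\pi})$.

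## I. Introduction

Networks with faulty or adversarial participants often aggregate their data by a median or another quantile. When the aggregate must be exact and the channels are open, some information about the local values necessarily escapes. The question is how small this amount can be made.

Yu et al. [1] studied this question for an adversary who corrupts nodes passively and hears every message. Their Propositions 1 and 2 give ideal-world lower bounds for the maximum and the median. For the maximum, they give conditions under which the primal-dual method of multipliers (PDMM) reaches the bound. For the median, their Theorem 2, which builds on [2], splits the leakage of PDMM according to its trajectory. Some trajectories disclose a non-median value completely, and their remedy uses prior knowledge of the side on which each node lies. These results leave open whether another protocol attains the median bound, or even approaches it.

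Leakage beyond a prescribed output has also been studied in communication complexity [3]–[5] and in auction theory. Brandt and Sandholm [6] showed that first-price auctions admit unconditionally private protocols and second-price auctions do not. Haupt and Hitzig [7] proved an impossibility result for deterministic implementations of $k$-th price auctions, and Gao and Tang [8] compared protocols by whom they inform. These results are qualitative. The quantitative results of [9]–[11] trade privacy against communication or efficiency. Locally private quantile algorithms [12], [13] return only approximations. To our knowledge, the least leakage of exact median computation has not been determined before. Our contributions are the following.

- **A stronger converse.** For every rank other than the two extremes, all protocols stay a positive distance above the ideal-world bound, and we quantify this distance (Theorem 1).
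- **A matching algorithm.** For the median and all fixed quantiles, an exact algorithm meets the converse up to a constant factor. It uses $O(\log n)$ expected rounds and needs only rough bounds on the priors (Theorem 2).
- **The exact cost of public randomness.** Without private randomness, the optimum is larger by a factor of order $\log n$, and we find its leading constant (Theorem 3). In particular, no tuning of PDMM with an openly transmitted initialization is optimal in order.

### A. Outline and notations

Section II fixes the model. Section III gives the converse, Section IV gives the algorithm, Section V treats public randomness, and Section VI concludes. All proofs are in the appendices.

Information is measured in nats. We write $D(\cdot\|\cdot)$ for relative entropy, $|J|$ for the Lebesgue measure of a set $J$, $\Pi$ for projection onto $[0,1]$, and $Z$ for a standard normal variable. The input vector is $S=(S_1,\dots,S_n)$, and $S_{-i}$ omits its $i$-th entry. Order statistics are increasing: $S_{(1)}\le\dots\le S_{(n)}$. The number of inputs in $J$ is $N(J)$, and $N(x)=N((-\infty,x])$.

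## II. Preliminaries

### A. Distributed protocols

A connected network has $n\ge2$ nodes. Node $i$ holds a continuously distributed input $S_i$ and private randomness $R_i$. There is also public randomness $R_0$, and all these variables are independent. The target is $M=S_{(k)}$. For odd $n$, the median corresponds to $k=(n+1)/2$.

Set $T_0=R_0$. At step $t\ge1$, a node $i$ determined by $T_{t-1}$ sends a message $Y_t$, and $T_t=(T_{t-1},Y_t)$. The message is a measurable function of $(S_i,R_i,T_{t-1})$ with values in a standard Borel space. The full transcript $T=T_\infty$ may be infinite.

A protocol is *exact* if every node $i$ can compute $M$ almost surely from $(S_i,R_i,T)$. This includes algorithms that converge to $M$ in the limit. A protocol is *public-coin* if it does not use $R_1,\dots,R_n$.

### B. Adversary model

As in [1], the adversary passively corrupts a set $\mathcal V_c$ of nodes and hears all channels. Its observation is
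$$\mathcal O=\big(T,\{S_j,R_j\}_{j\in\mathcal V_c}\big).$$
Every synchronous protocol on the graph fits Section II-A once its messages are listed in order. Conversely, every protocol of Section II-A can be run on the graph by relaying messages, which tells the adversary nothing new. Our bounds therefore hold for every connected topology.

### C. Evaluation metrics

The ideal-world observation of [1] consists of $S_{\mathcal V_c}=\{S_j\}_{j\in\mathcal V_c}$ and
$$L=\big(M,\{\operatorname{sgn}(S_j-M)\}_{j=1}^n\big).$$
In the spirit of [4], [5], we define the individual and total *excess leakage* by
$$\Delta_i=I(S_i;T\mid L),\qquad \Delta=\sum_{i=1}^n\Delta_i .$$

Let $\mu_i^t$ be the law of $S_i$ given $T_t$. In the next lemma, part (a) is the standard product property of transcripts. Part (b) is Proposition 2 of [1], stated for possibly infinite protocols.

**Lemma 1.** *Every exact protocol has the following properties.*

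*(a) The pairs $(S_i,R_i)$ are independent given $T_t$, for every $t\le\infty$. The same holds at a stopping time, on the event that it is finite. Only the speaker's posterior changes in a step.*

*(b) $L$ is almost surely a function of $T$.*

*(c) For every $i\notin\mathcal V_c$,*
$$\Delta_i=I(S_i;\mathcal O\mid L,S_{\mathcal V_c})=I(S_i;T\mid L,S_{-i})=\mathbb E\,D(\mu_i^\infty\|P_{S_i|L}).$$
*Moreover, $\Delta=I(S;T\mid L)$.*

*Proof.* See Appendix A.

By the chain rule,
$$I(S_i;\mathcal O)=I(S_i;L,S_{\mathcal V_c})+\Delta_i ,$$
so the lower bound of [1] amounts to $\Delta_i\ge0$. For i.i.d. continuous inputs the ideal term is infinite, because $S_i=M$ with probability $1/n$. Conditioning on the complementary event gives
$$I(S_i;\mathcal O\mid S_i\ne M)=I(S_i;L,S_{\mathcal V_c}\mid S_i\ne M)+\tfrac n{n-1}\Delta_i ,\tag{1}$$
where the ideal term is finite and does not depend on the protocol.

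For i.i.d. inputs, let $\Delta^*(n,k)$ be the infimum of $\Delta$ over exact protocols. Let $\Delta^{\rm pub}(n,k)$ be the infimum over exact public-coin protocols. Applying the common distribution function to the inputs shows that neither depends on the prior. We therefore take i.i.d. inputs to be uniform on $[0,1]$.

A public random relabeling of the nodes equalizes the $\Delta_i$. Hence $\Delta^*(n,k)/n$ is also the infimum of $\max_i\Delta_i$.

## III. Optimal privacy bounds beyond the ideal world

**Theorem 1 (Unavoidable excess leakage).** *There is a universal constant $c>0$ such that, for all $n\ge2$ and $1\le k\le n$,*
$$\Delta^*(n,k)\ \ge\ c\sqrt{\min\{k-1,\,n-k\}} .$$

*Proof.* See Appendix B.

The idea is that a node without excess leakage must have a posterior that is flat on each side of $M$. We stop the protocol when the posteriors have moved appreciably but $M$ is still uncertain. A posterior cannot be flat on both sides of two different candidates for $M$ unless it is flat everywhere. We make this quantitative with the Hellinger distance, whose use for transcripts is familiar from [14].

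**Remark 1.** Some assumption relating the priors is necessary. If they are supported on known disjoint intervals, the holder of $M$ is known in advance and can announce it with zero excess.

## IV. Median and quantile consensus

### A. Proposed approach

The algorithm does not need identical or precisely known priors. After a public increasing change of variable, let the inputs lie in $[0,1]$. Let $F$ be the average of their distribution functions.

**Assumption 1.** There are $a,b,w>0$ such that every input has density at most $b$, and
$$|F(x)-F(y)|\ge a|x-y|\quad\text{for all }x,y\in[0,1]\text{ with }|F(y)-k/n|\le w .$$

Necessarily $a\le1\le b$. Uniform inputs satisfy the assumption with $a=b=w=1$, for every $k$.

A *query* to node $i$ at threshold $x$ with noise $v\ge0$ is answered by randomized response [15]. Using fresh private coins, the node sends one of the two values $\frac12\pm\sqrt{v+1/4}$. It chooses the probabilities so that the mean is $\mathbb I_{\{S_i\le x\}}$, and the variance is then $v$. A query with $v=0$ is *noiseless*. A *round* queries every node at the same threshold.

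**Algorithm 1: Exact search from a public estimate $\hat x\in[0,1]$**

1. For $d=1/n,2/n,4/n,\dots$, run noiseless rounds at $x_-=\hat x-d$ and $x_+=\hat x+d$. Stop when $N(x_-)<k\le N(x_+)$.
2. Bisect $(x_-,x_+]$ by noiseless rounds, maintaining $N(x_-)<k\le N(x_+)$.
3. When the interval contains a single input, its holder announces it.

**Algorithm 2: Privacy-preserving quantile consensus**

1. Set $x^{(0)}=1/2$ and
$$\varepsilon=n^{-1/4},\qquad \gamma=\frac1{(1+\varepsilon)b},\qquad \kappa=(1-\varepsilon)a\gamma,\qquad \rho=1-\frac\kappa2 .$$
2. For $t=0,1,\dots$, as long as $\rho^t>1/n$, run a round at $x^{(t)}$ with noise $v_t=n\rho^{2t}$. With answers $Y_i^{(t)}$, set
$$x^{(t+1)}=\Pi\Big(x^{(t)}-\frac\gamma n\Big(\sum_iY_i^{(t)}-k\Big)\Big).$$
3. Run Algorithm 1 from the last iterate.

Subgradient descent with randomized response was used for locally private median estimation in [12]. Here the same nodes answer repeatedly with geometrically decreasing noise, and the output is exact. Indeed, the interval in the bisection always contains $M$. For every input vector the algorithm converges to $M$, and it terminates if the inputs are distinct.

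### B. Performance analysis

Call a query a *crossing* if $x<S_i<M$ or $M<S_i\le x$. Only crossings produce behavior that cannot be predicted from $L$. Let $\varphi(p)=p\ln(e/p)$, which is increasing and concave on $[0,1]$.

**Lemma 2 (Cost of a query).** *Consider an exact protocol consisting of a fixed schedule of queries, possibly followed by an announcement of $M$. Thresholds, and decisions to skip queries, may depend on the past. Let $p$ be the probability that a given query is made and is a crossing. Assign it the cost $p\ln(1+1/v)$ if $v>0$, and $\varphi(p)$ if $v=0$. Then $\Delta$ is at most the total cost.*

**Lemma 3 (Cost of exact search).** *Suppose the inputs have densities at most $b$ and $\mathbb E|\hat x-M|=O(n^{-3/4}\log n)$. Then Algorithm 1 has total cost $O(n^{1/4}\log^3n)$ and uses $O(\log n)$ expected rounds.*

*Proof.* See Appendix C for both lemmas.

**Theorem 2 (Achievability).** *Under Assumption 1, Algorithm 2 is exact, uses $O(\log n)$ expected rounds of one bit per node, and satisfies*
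$$\Delta\le4\pi(b/a)^2\sqrt n+O(n^{1/4}\log^3n).$$
*The implied constants depend only on $a,b,w$.*

*Proof.* See Appendix D.

Since $\Delta$ is finite, almost surely no honest value other than $M$ is disclosed exactly.

### C. Optimality analysis

**Corollary 1.** *For i.i.d. continuous inputs:*

*(a) If $k/n\to q\in(0,1)$, then $\Delta^*(n,k)=\Theta(\sqrt n)$.*

*(b) For every $n\ge2$, $\Delta^*(n,k)=0$ if and only if $k\in\{1,n\}$.*

*Proof.* See Appendix D.

For the median, the smallest individual leakage (1) that can be guaranteed to all nodes thus exceeds the ideal-world value by $\Theta(n^{-1/2})$. No knowledge of the sides is needed to achieve this. The zero-excess statement for the extremes is essentially known from [1] and from descending auctions [6], and we include it to complete the classification.

## V. Consensus with public randomness

The median and quantile algorithms of [1], [2] transmit their random initialization openly and are deterministic afterwards. They are therefore public-coin protocols. This section finds the asymptotically best protocol in that class.

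### A. Proposed approach

Let the inputs be uniform and set $x_1=k/n$. For $j=1,\dots,n$, ask node $j$ one noiseless query at $\theta_j=\Pi(x_j)$, and update
$$x_{j+1}=x_j+\frac1n\big(\theta_j-\mathbb I_{\{S_j\le\theta_j\}}\big).\tag{2}$$
Then run Algorithm 1 from $\Pi(x_{n+1})$.

### B. Optimality analysis

**Theorem 3 (Optimal public-coin leakage).** *If $k/n\to q\in(0,1)$, then*
$$\Delta^{\rm pub}(n,k)=\Big(\frac13\sqrt{\frac{2q(1-q)}\pi}+o(1)\Big)\sqrt n\,\ln n ,$$
*and protocol (2) attains this value.*

*Proof.* See Appendix E.

The converse allows arbitrary messages, not only threshold queries. Private coins are known to reduce information cost in other settings [16]. Here they save a factor of order $\log n$.

## VI. Conclusion

For i.i.d. continuous inputs, the ideal-world bound for the median cannot be attained for any odd $n\ge3$. It is approached at the optimal rate $\Theta(n^{-1/2})$ per node, and reaching this rate requires private randomness. We have not determined the leading constant of $\Delta^*$, or its exact order for non-extreme ranks with $\min\{k,n-k\}=o(n)$. The comparison between private and public coins is asymptotic and does not say which of our algorithms is better for a small network.

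## Appendix A. Proof of Lemma 1 and auxiliary facts

*(a)* Given $T_{t-1}$, the message $Y_t$ is a function of the speaker's pair. Conditioning a product law on $Y_t$ changes only that factor, so the claim follows by induction. Martingale convergence gives the case $t=\infty$. For a stopping time $\tau$, apply the claim on each event $\{\tau=t\}$.

*(b)* Given $T$, the outputs of nodes 1 and 2 are independent and almost surely equal, so they are constant. Hence $T$ determines $M$. Given $T$, the indicators $\mathbb I_{\{S_j<M\}}$ are independent and sum to $k-1$, so each has variance zero. The same argument applies to $\mathbb I_{\{S_j>M\}}$.

*(c)* Given $L$, the holder's input is fixed. The other inputs are independent, each following its prior restricted to its side of $M$. Thus the inputs are independent given $L$, and the pairs $(S_j,R_j)$ are independent given $T$. In either case, conditioning further on other nodes' data leaves the law of $S_i$ unchanged. By (b), each listed mutual information equals $\mathbb E D(\mu_i^\infty\|P_{S_i|L})$. Additivity of relative entropy over product measures gives $\Delta=I(S;T\mid L)$. ∎

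We use three further facts.

**Leaving out one node.** Let $A_i$ and $B_i$ be the $(k-1)$-th and $k$-th smallest entries of $S_{-i}$. Set $A_i=0$ if $k=1$, and $B_i=1$ if $k=n$. Then $M$ is the projection of $S_i$ onto $[A_i,B_i]$. For $1<k<n$,
$$S_{(k-1)}\le A_i\le M\le B_i\le S_{(k+1)} .\tag{3}$$
If $S_i$ has density at most $b$, conditioning on $S_{-i}$ gives
$$P(0<|S_i-M|\le u)\le2bu .\tag{4}$$

**Spacings.** For uniform inputs, with $S_{(0)}=0$, the difference $S_{(j+r)}-S_{(j)}$ is $\mathrm{Beta}(r,n+1-r)$. Hence
$$\mathbb E[S_{(j+r)}-S_{(j)}]=\frac r{n+1},\qquad \operatorname{Var}(S_{(j+r)}-S_{(j)})\le\frac r{(n+1)^2}.\tag{5}$$

**Anti-concentration.** Let $X$ be a sum of independent Bernoulli variables, with variance at least $\sigma^2>0$. By the Berry–Esseen theorem [17], its distribution function is within $1/\sigma$ of the normal one with the same mean and variance. Among intervals of a given length, the centered one has the largest normal probability. So for all real $z$ and $r\ge0$,
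$$P(|X-z|\le r)\le P(\sigma|Z|\le r)+\frac2\sigma\le\frac{r+2}\sigma .\tag{6}$$

## Appendix B. Proof of Theorem 1

The cases $k\in\{1,n\}$ are trivial. By reflection, assume $2\le k\le(n+1)/2$.

For a probability measure $\mu$ on $[0,1]$, let $f$ be the density of its absolutely continuous part. For an interval $J$, define
$$H(\mu)=1-\int_0^1\sqrt f,\qquad K(\mu,J)=\mu(J)\,D\big(\mu(\cdot\mid J)\,\|\,\mathrm{Unif}(J)\big),$$
with $K(\mu,J)=0$ if $\mu(J)=0$.

**Step 1: Overlapping intervals.** For $0<\beta<\alpha<1$, we claim that
$$K(\mu,[0,\alpha))+K(\mu,(\beta,1])\ge\tfrac14(1-\beta/\alpha)H(\mu).\tag{7}$$
We may assume the left side is finite. The intervals $J_1=[0,\alpha)$ and $J_2=(\beta,1]$ cover $[0,1]$, so $\mu$ then has a density $g^2$ with $g\ge0$. Put
$$u_j=\sqrt{\mu(J_j)/|J_j|},\qquad E_j=\int_{J_j}(g-u_j)^2 .$$
The inequality $D(p\|p')\ge\int(\sqrt p-\sqrt{p'})^2$ gives $K(\mu,J_j)\ge E_j$. Integrating over the overlap gives $(\alpha-\beta)(u_1-u_2)^2\le2(E_1+E_2)$. Since $1-(\int g)^2$ is the variance of $g$ on $[0,1]$,
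$$
\begin{aligned}
H(\mu)&\le1-\Big(\int g\Big)^2\le\int_0^1(g-u_2)^2\\
&\le E_2+2E_1+2\beta(u_1-u_2)^2\le\frac{4\alpha}{\alpha-\beta}(E_1+E_2).
\end{aligned}
$$
This proves (7).

**Step 2: Two posterior samples.** Let $\tau$ be an almost surely finite stopping time. Given $(T_\tau,S_{-i})$, the law of $S_i$ is $\mu_i^\tau$. Conditioning also on $L$ either restricts $S_i$ to $[0,A_i)$, restricts it to $(B_i,1]$, or reveals it. By Lemma 1(c) and data processing,
$$\Delta_i\ge I(S_i;T_\tau\mid L,S_{-i})=\mathbb E\big[K(\mu_i^\tau,[0,A_i))+K(\mu_i^\tau,(B_i,1])\big].$$

Let $S'$ be a conditionally independent copy of $S$ given $T_\tau$, and mark quantities computed from $S'$ by primes. Since $(T_\tau,S')$ has the law of $(T_\tau,S)$, we may replace $B_i$ by $B_i'$ in the last term. Writing $H_i=H(\mu_i^\tau)$ and applying (7), we obtain
$$\Delta\ge\frac14\,\mathbb E\sum_iH_i\,(1-B_i'/A_i)_+ .\tag{8}$$

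**Step 3: The stopping time.** If $p=\mu([0,x])$, Cauchy–Schwarz on $[0,x]$ and on $(x,1]$ gives
$$2H(\mu)\ge(\sqrt p-\sqrt x)^2+(\sqrt{1-p}-\sqrt{1-x})^2 .\tag{9}$$
Let $G_t=\sum_iH(\mu_i^t)$. Then $G_0=0$, and $G_t\le G_{t-1}+1$ by Lemma 1(a).

If $S_i<M$, Lemma 1(b) and martingale convergence show that $\mu_i^t([0,x])\to1$ for every rational $x>M$, almost surely. By (9), $\liminf_tH(\mu_i^t)\ge1-\sqrt M$. Likewise, the lower limit is at least $1-\sqrt{1-M}$ if $S_i>M$. There are at least $k-1$ nodes on each side, so
$$\liminf_tG_t\ge(k-1)(2-\sqrt2)>k/4 .$$
Thus, for any level $0<\ell\le k/4$, the time $\tau=\min\{t:G_t\ge\ell\}$ is almost surely finite, and $\ell\le G_\tau\le\ell+1$.

**Step 4: Large $k$.** In this step, $o(1)$ tends to zero as $k\to\infty$, uniformly in $n$ and in the protocol. Take $k\ge1000$ and $\ell=k/1000$. Then $G_\tau\le k/500$, so at least $n/2$ nodes have $H_i\le k/(250n)$.

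Fix $x\in[k/(2n),3/4]$. For each such node, (9) shows that $p_i=\mu_i^\tau([0,x])$ satisfies
$$p_i\ge\frac x4\ge\frac k{8n},\qquad 1-p_i\ge\frac{1-x}4\ge\frac1{16}.$$
Given $T_\tau$, the count $N(x)$ is therefore a sum of independent Bernoulli variables with variance at least $k/256$.

By (5), $M'\in[k/(2n),3/4]$ with probability $1-o(1)$. Let $r=\lfloor\sqrt k/160\rfloor$. Conditioning on $(T_\tau,S')$ and applying (6) gives
$$P(|N(M')-k|\le r)\le0.1+o(1).$$
Outside this event, $M'\ge S_{(k+r)}$ or $M'<S_{(k-r)}$. By (5) and Chebyshev's inequality, both of these order statistics are at distance at least $r/(2n)$ from $M$ with probability $1-o(1)$. Since $M$ and $M'$ are exchangeable,
$$P\big(M-M'\ge r/(2n)\big)\ge0.45-o(1).$$

Again by (5), with probability $1-o(1)$ we have
$$M-S_{(k-1)}\le\frac r{8n},\qquad S'_{(k+1)}-M'\le\frac r{8n},\qquad M\le\frac{2k}n .$$
When all four inequalities hold, (3) gives $1-B_i'/A_i\ge r/(8k)$ for every $i$. Hence there is a universal $k_0$ such that, for $k\ge k_0$, (8) yields
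$$\Delta\ge\frac14\cdot0.4\cdot\frac k{1000}\cdot\frac r{8k}=\frac r{80000}\ge c_1\sqrt k$$
with a universal $c_1>0$.

**Step 5: $2\le k<k_0$.** Put $u=1/(4n)$ and $\delta=\frac14(6k)^{-k}$. Under the prior, $P(A_i\ge2u)\ge1/2\ge2\delta$. Since $n\ge3$, we also have
$$P(B_i\le u)\ge\binom{n-1}ku^k(1-u)^n\ge\tfrac34(6k)^{-k}\ge2\delta .$$

Take $\ell=\delta^2/4$. The total variation distance between $\bigotimes_{j\ne i}\mu_j^\tau$ and the prior is at most $(2\sum_{j\ne i}H_j)^{1/2}$. So if $\sum_{j\ne i}H_j\le2\ell$, both events have posterior probability at least $\delta$. Conditional independence of $S$ and $S'$ then gives
$$\mathbb E\big[(1-B_i'/A_i)_+\mid T_\tau\big]\ge\delta^2/2 .$$

If $G_\tau\le2\ell$, this bound applies to every node. If $G_\tau>2\ell$, it applies to the last speaker $i$, because $\sum_{j\ne i}H_j\le G_{\tau-1}<\ell$; in this case $H_i>\ell$. Either way, the nodes to which it applies have $H_i$ summing to at least $\ell$. By (8), $\Delta\ge\ell\delta^2/8$, which is positive and independent of $n$.

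Only finitely many $k$ lie below $k_0$, so Steps 4 and 5 give a universal constant $c$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** By Lemma 1(c) and the chain rule,
$$\Delta=\sum_tI(S;Y_t\mid L,T_{t-1}).$$
An announcement of $M$ contributes zero.

For a query to node $i$ at $x$, define the *predicted bit* to be $1$ if $S_i<M$, to be $0$ if $S_i>M$, and to be $\mathbb I_{\{M\le x\}}$ if $S_i=M$. It is a function of $(L,T_{t-1})$. It differs from the true bit $\mathbb I_{\{S_i\le x\}}$ exactly at a crossing.

If $v=0$, the answer is determined by $(L,T_{t-1})$ and the crossing indicator. Its contribution is at most the binary entropy of $p$, which is at most $\varphi(p)$.

If $v>0$, the contribution is at most the expected relative entropy of the answer law for the true bit with respect to that for the predicted bit. Without a crossing, these laws coincide. At a crossing, they are laws on the same two points, with variance $v$ and means differing by one. Their $\chi^2$-divergence is $1/v$, so their relative entropy is at most $\ln(1+1/v)$. ∎

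**A uniform counting bound.** Let $\varepsilon=n^{-1/4}$, and write $F(J)=\mathbb EN(J)/n$ for a deterministic interval $J$. There is a random variable $\Lambda\ge0$ such that
$$|N(J)-nF(J)|\le\varepsilon nF(J)+\Lambda\ \text{ for all intervals }J,\qquad \mathbb E\Lambda=O(n^{1/4}\log n).\tag{10}$$

To prove this, split $[0,1]$ into $n$ intervals of $F$-mass $1/n$. Let $J$ be a union of consecutive pieces, with mean count $m$. For $z>0$, Bernstein's inequality with $y=\varepsilon m+z$ gives
$$P(|N(J)-m|>y)\le2\exp\Big(-\frac{y^2}{2m+2y/3}\Big)\le2e^{-\varepsilon z/3}.$$
A union bound over at most $n^2$ such intervals proves (10) for them. Any other interval lies between two such unions, the inner one possibly empty, whose mean counts differ from its own by at most $2$. Adding $4$ to $\Lambda$ completes the proof.

**Proof of Lemma 3.** Step 1 of Algorithm 1 succeeds whenever $d>|\hat x-M|$. It therefore uses $O(\log n)$ rounds, and its final half-width satisfies
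$$d\le\min\{2,\ 2|\hat x-M|+1/n\}.$$
We pad this step with skipped rounds so that the schedule is fixed.

The point $M$ and all thresholds lie in $[\hat x-d,\hat x+d]$. By (10), each round has at most $4nbd+\Lambda$ crossings. The expectation of this bound is some $m$ with $1\le m=O(n^{1/4}\log n)$. By concavity of $\varphi$, each round costs at most $m\ln(en)$. Step 1 and the first $\lceil2\log_2n\rceil$ bisections thus cost $O(n^{1/4}\log^3n)$.

After $j$ bisections, the interval has length at most $4\cdot2^{-j}$. By (4), a query in the $j$-th bisection is a crossing with probability at most $8b2^{-j}$. Since $\varphi(p)\le2\sqrt p$, the remaining bisections cost $O(1)$ in total.

Finally, bisection $j+1$ takes place only if another input is within $4\cdot2^{-j}$ of $M$. This has probability at most $8bn2^{-j}$, so the expected number of rounds is $O(\log n)$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

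**Proof of Theorem 2.** Let $e_t=x^{(t)}-M$, and let $J_t$ be the interval $(\min\{x^{(t)},M\},\max\{x^{(t)},M\}]$. Almost surely $N(M)=k$, so
$$N(x^{(t)})-k=\operatorname{sgn}(e_t)N(J_t).$$

Let $\mathcal A$ be the event $|F(M)-k/n|\le w$. Hoeffding's inequality, applied to $N(y)$ at points with $F(y)=k/n\pm w$ when they exist, gives $P(\mathcal A^c)\le2e^{-2nw^2}$. We always have $F(J_t)\le b|e_t|$, and on $\mathcal A$ we have $F(J_t)\ge a|e_t|$. By (10),
$$\frac\gamma n\big(N(x^{(t)})-k\big)=\lambda_te_t+\zeta_t,\qquad|\zeta_t|\le\frac{\gamma\Lambda}n,$$
where $0\le\lambda_t\le1$ always and $\lambda_t\ge\kappa$ on $\mathcal A$.

The response noise $\sum_iY_i^{(t)}-N(x^{(t)})$ has second moment $nv_t=n^2\rho^{2t}$. Projection does not increase the distance to $M$, and $|e_t|\le1$. Therefore
$$\mathbb E|e_{t+1}|\le(1-\kappa)\mathbb E|e_t|+\gamma\rho^t+\eta_n,$$
where $\eta_n=\gamma\mathbb E\Lambda/n+P(\mathcal A^c)=O(n^{-3/4}\log n)$. Since $2\gamma/\kappa\ge1$ and $\rho=1-\kappa/2$, induction gives
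$$\mathbb E|e_t|\le\frac{2\gamma}\kappa\rho^t+\frac{\eta_n}\kappa .\tag{11}$$

Every crossing node in round $t$ has its input in $J_t$. By (10) and (11), the expected number of crossings is at most
$$\frac n\gamma\mathbb E|e_t|+\mathbb E\Lambda\le\frac2\kappa n\rho^t+O(n^{1/4}\log n).$$
There are $O(\log n)$ noisy rounds, and each has $v_t>1/n$. With $y_t=\sqrt n\rho^t$, their total cost is at most
$$\frac{2\sqrt n}\kappa\sum_{t\ge0}y_t\ln(1+y_t^{-2})+O(n^{1/4}\log^3n).$$

Now $y_t=\frac2\kappa(y_t-y_{t+1})$, and $\ln(1+y^{-2})$ decreases in $y$. Hence
$$\sum_{t\ge0}y_t\ln(1+y_t^{-2})\le\frac2\kappa\int_0^\infty\ln(1+y^{-2})\,dy=\frac{2\pi}\kappa .$$
The main term is thus at most $4\pi\sqrt n/\kappa^2=4\pi(b/a)^2\sqrt n+O(n^{1/4})$. By (11), the last iterate satisfies the hypothesis of Lemma 3. Lemmas 2 and 3 complete the proof. ∎

**Proof of Corollary 1.** Part (a) and the "only if" direction of (b) follow from Theorems 1 and 2.

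For $k=n$, fix an integer $m\ge2$. Run noiseless rounds at $1-1/m,1-2/m,\dots$ until some input exceeds the threshold. Then bisect the last grid interval.

A crossing in the grid stage requires $0<|S_i-M|\le1/m$ and can occur only in the last round of that stage. By (4), the crossing probabilities of the $m$ scheduled grid queries to node $i$ sum to at most $2/m$. Lemma 2 and concavity give
$$\Delta\le n\Big(m\,\varphi(2/m^2)+\sum_{j\ge1}\varphi(2^{1-j}/m)\Big),$$
which tends to zero as $m\to\infty$. The case $k=1$ is symmetric. ∎

## Appendix E. Proof of Theorem 3

Put
$$\Gamma=\int_0^1\mathbb E\big[\sqrt{q(1-q)u}\,|Z|\big]\,du=\frac23\sqrt{\frac{2q(1-q)}\pi}.$$
We show that $\Delta^{\rm pub}(n,k)=(\Gamma/2+o(1))\sqrt n\ln n$.

### Achievability

Let $q_n=k/n$ and $\xi_j=q_n-\mathbb I_{\{S_j\le q_n\}}$. The sequence (2) is a martingale with $\mathbb E(x_j-q_n)^2\le1/(4n)$. The variables $\theta_j-\mathbb I_{\{S_j\le\theta_j\}}-\xi_j$ are martingale differences with conditional variance at most $|\theta_j-q_n|\le|x_j-q_n|$. Hence, for $j\le n+1$,
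$$\mathbb E\Big|x_j-q_n-\frac1n\sum_{l<j}\xi_l\Big|\le n^{-3/4}.$$

Apply (10) to the interval between $q_n$ and $M$. Since $\sum_l\xi_l=k-N(q_n)$ and $\mathbb E|M-q_n|=O(n^{-1/2})$, we obtain a form of Bahadur's representation [18]:
$$\mathbb E\Big|M-q_n-\frac1n\sum_{l=1}^n\xi_l\Big|=O(n^{-3/4}\log n).$$
Together these give, uniformly in $j\le n+1$,
$$\mathbb E|M-\Pi(x_j)|\le\frac1n\,\mathbb E\Big|\sum_{l=j}^n\xi_l\Big|+O(n^{-3/4}\log n).\tag{12}$$
Taking $j=n+1$ and applying Lemma 3, the final search costs $o(\sqrt n)$.

The variables $\theta_j,A_j,B_j$ depend only on $S_{-j}$. So the query to node $j$ in (2) has crossing probability
$$p_j=\mathbb E\big[(A_j-\theta_j)_++(\theta_j-B_j)_+\big]\le\mathbb E|M-\theta_j| .$$
The central limit theorem, with the uniform integrability provided by second moments, gives
$$\mathbb E\Big|\sum_{l=j}^n\xi_l\Big|=\sqrt{2q(1-q)(n-j+1)/\pi}+o(\sqrt n)$$
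uniformly in $j$. By (12), $\sum_jp_j\le(\Gamma+o(1))\sqrt n$. Lemma 2 and concavity now give
$$\Delta\le n\,\varphi\Big(\frac1n\sum_jp_j\Big)+o(\sqrt n)\le(\Gamma/2+o(1))\sqrt n\ln n .$$

### Converse

The excess of a public-coin protocol is the average over $R_0$ of the excesses of deterministic protocols, almost all of which are exact. It suffices to treat a sequence of deterministic exact protocols. All $o(1)$ terms below are uniform in the node and in the protocol.

Fix $0<\eta<\min\{q,1-q\}/4$ and define
$$\mathcal B_i=\{q-\eta\le A_i\le B_i\le q+\eta,\ \ B_i-A_i\le n^{-3/4}\}.$$
This event depends only on $S_{-i}$. By (3) and (5), it has probability $1-o(1)$.

Let the *cell* $C_i(t)$ be the set of inputs with which node $i$ would have sent its messages in $T_t$. It is determined by $T_t$ and changes only when node $i$ speaks. For fixed $S_{-i}$, it is the level set of the map $s\mapsto T_t(s,S_{-i})$ that contains $S_i$. By Lemma 1(a), $\mu_i^t$ is concentrated on $C_i(t)$, and it is uniform there whenever $|C_i(t)|>0$.

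**Step 1: Small cells are costly.** Fix $S_{-i}$ and partition $[0,A_i)$ by the level sets of $s\mapsto T(s,S_{-i})$. Let $U_i$ be a block of largest measure. Define $W_i\subseteq(B_i,1]$ in the same way, and put
$$\delta_i=\max\{A_i-|U_i|,\ 1-B_i-|W_i|\}.$$

If $S_i$ lies in a block $C\subseteq[0,A_i)$, then $D(\mu_i^\infty\|P_{S_i|L})\ge\ln(A_i/|C|)$. The blocks other than $U_i$ have total measure $\delta=A_i-|U_i|$, and each has measure at most $\min\{\delta,A_i/2\}$. Their contribution to the conditional expectation of the divergence is at least
$$\delta\ln\frac{A_i}{\min\{\delta,A_i/2\}}\ge\min\{\delta,z\}\ln\frac{A_i}z\qquad(0<z\le A_i/4).$$
This inequality holds because $x\ln(A_i/x)$ is concave, increases on $(0,A_i/4]$, and has equal values at $A_i/4$ and $A_i/2$. The same argument applies to $(B_i,1]$.

On $\mathcal B_i$, both intervals have length at least $\eta$. Fix $y_0>0$, take $z=y_0/\sqrt n$, and sum over $i$. By Lemma 1(c),
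$$\frac\Delta{\sqrt n\ln n}\ge\frac12\int_0^{y_0}\frac1n\sum_iP\big(\delta_i>y/\sqrt n\big)\,dy-o(1).\tag{13}$$

**Step 2: A node with small $\delta_i$ predicts $M$.** Let $\tau_i$ be the first time at which $|C_i(t)|\le1-\eta$. When $\tau_i<\infty$, define $\hat M_i=|C_i(\tau_i)|$ if more than half of this cell lies in $[0,q]$. Otherwise define $\hat M_i=1-|C_i(\tau_i)|$. This estimate is determined by $T_{\tau_i}$.

Fix $y>0$ and let $n$ be large. Suppose that $\mathcal B_i$ holds and $\delta_i\le y/\sqrt n$. Then $|U_i\cup W_i|=1-o(1)$. At a cost of $o(1)$ in probability, we may also suppose $S_i\in U_i\cup W_i$.

The blocks $U_i$ and $W_i$ have positive measure and lead to the different outputs $A_i$ and $B_i$. For almost every $S_{-i}$, their transcripts therefore differ. Let $t$ be the first step at which they do. Before step $t$, the two blocks lie in one cell, whose measure exceeds $1-\eta$. At step $t$, they lie in disjoint cells $C\supseteq U_i$ and $C'\supseteq W_i$, and
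$$A_i-\delta_i\le|C|\le1-|C'|\le B_i+\delta_i .$$
By the choice of $\eta$, both cells have measure at most $1-\eta$. Also, more than half of $C$ lies in $[0,q]$, and more than half of $C'$ lies in $(q,1]$. Thus $\tau_i=t$ and $\hat M_i\in\{|C|,1-|C'|\}$, which gives
$$|\hat M_i-M|\le y/\sqrt n+n^{-3/4}.$$

Let $r=\lceil(y+\eta)\sqrt n\rceil$. By (5), with probability $1-o(1)$ both $S_{(k-r)}$ and $S_{(k+r)}$ are farther than this from $M$. Consequently
$$P(\delta_i\le y/\sqrt n)\le P(\mathcal E_i)+o(1),\tag{14}$$
where
$$\mathcal E_i=\{\tau_i<\infty,\ |\hat M_i-q|\le2\eta,\ |N(\hat M_i)-k|\le r\}.$$

**Step 3: Few nodes can predict $M$.** The finite times $\tau_i$ are distinct, since only one cell changes per step. Their $j$-th smallest value is a stopping time, possibly infinite. On the event that it is finite, condition on the transcript at that time, and let $i$ be the node concerned.

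The estimate $\hat M_i$ is now fixed and the inputs are independent. Moreover, $n-j$ of them are uniform on cells of measure greater than $1-\eta$. If $|\hat M_i-q|\le2\eta$, each of these inputs is at most $\hat M_i$ with a probability within $3\eta$ of $q$. Hence $N(\hat M_i)$ has conditional variance at least $(n-j)s_\eta^2$, where
$$s_\eta^2=(q-3\eta)(1-q-3\eta).$$
Applying (6) and summing over $j$ gives
$$\sum_iP(\mathcal E_i)\le1+\sum_{j=1}^{n-1}\Big(P\big(s_\eta\sqrt{n-j}\,|Z|\le r\big)+\frac2{s_\eta\sqrt{n-j}}\Big).$$

Combine this with (14), divide by $n$, and let $n\to\infty$. Since $\delta_i$ does not depend on $\eta$, we may then let $\eta\to0$ to obtain
$$\limsup_n\frac1n\sum_iP(\delta_i\le y/\sqrt n)\le\int_0^1P\big(\sqrt{q(1-q)u}\,|Z|\le y\big)\,du .$$
By (13) and Fatou's lemma,
$$\liminf_n\frac\Delta{\sqrt n\ln n}\ge\frac12\int_0^1\mathbb E\min\big\{\sqrt{q(1-q)u}\,|Z|,\ y_0\big\}\,du .$$
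As $y_0\to\infty$, the right side tends to $\Gamma/2$. ∎
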